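\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{A Two-Point Identity for Partially Symmetric Biquadratic Forms and Their Sum of Squares Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Cui and Xu proved that a positive semi-definite (PSD) biquadratic form which is symmetric in one of its two sets of variables is a sum of squares (SOS) of bilinear forms. We prove this theorem in a few lines. An elementary identity recovers the form from its values at two fixed vectors, and the weights in the identity are sums of squares. The proof needs no M-eigenvalues, no $mn\times mn$ Gram matrix and no reduction to monic forms. The same identity gives the PSD criterion and the SOS rank bound of Qi, Cui and Xu, with arbitrary diagonal coefficients. A variant shows that cyclic symmetry in one set of variables already suffices for the SOS property.

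\medskip

\noindent\textbf{Keywords.} Biquadratic forms, partial symmetry, sum of squares, SOS rank.

\medskip

\noindent\textbf{AMS subject classifications.} 11E25, 14P10, 15A69.
\end{abstract}

\section{Introduction}

Let $\vx\in\R^m$ and $\vy\in\R^n$. An $m\times n$ \textbf{biquadratic form} is a real polynomial
\[
P(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_ix_ky_jy_l .
\]
It is \textbf{positive semi-definite (PSD)} if it takes no negative value. It is a \textbf{sum of squares (SOS)} if $P=f_1^2+\cdots+f_r^2$ with bilinear forms $f_1,\dots,f_r$, and the least such $r$ is its \textbf{SOS rank}.

The study of the gap between PSD and SOS forms goes back to Hilbert \cite{Hi88}. For biquadratic forms, Calder\'on \cite{Ca73} showed in 1973 that there is no gap when $n=2$, and two years later Choi \cite{Ch75} found one for $m=n=3$. In higher dimensions, additional structure is therefore needed.

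Symmetry is one such structure. Xu, Cui and Qi \cite{XCQ25} proved that PSD implies SOS for forms that are symmetric in $\vx$ and also in $\vy$. Qi, Cui and Xu \cite[Theorem~4.1 and Remark~4.4]{QCX26} then showed that either symmetry alone is enough. This is the main theorem of \cite{QCX26}, and its proof has three stages. First, for monic forms (those in which every $x_i^2y_j^2$ has coefficient $1$), a PSD criterion is derived by a case analysis of the M-eigenvalues introduced in \cite{QDH09}. Second, the criterion is used to show that an $mn\times mn$ Gram matrix is PSD. Third, the general case is reduced to the monic case by rescaling, with a gradient argument for vanishing diagonal coefficients. Later papers, such as \cite{BDZ26,CQX26}, concern the SOS rank of general forms, and we know of no other proof of this theorem.

In this paper, we replace all three stages by one identity. If $m\ge2$ and $P$ is symmetric in $\vx$, then
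\begin{equation}\label{eq:main}
P(\vx,\vy)=\bar x^2\,P(\1,\vy)+\frac12\sum_{i=1}^m(x_i-\bar x)^2\,P(\ve_1-\ve_2,\vy),
\end{equation}
where $\bar x=(x_1+\cdots+x_m)/m$, $\1=(1,\dots,1)^\top$, and $\ve_i$ is the $i$th coordinate vector. When $P$ is PSD, the two values of $P$ on the right are nonnegative quadratic forms in $\vy$, so the right side is SOS.

The splitting into a mean and deviations from the mean is classical. It is the most basic case of the symmetry reduction of Gatermann and Parrilo \cite{GP04}; see also \cite{BR21}. It is applied to the Gram matrix in the proofs of \cite[Theorems~2.5 and~2.7]{QCX26}, and it is visible in the four extreme forms of \cite[Proposition~4.4]{XCQ25}. Testing a symmetric form at a few special points is also an old idea \cite{CLR87}. What we add is the observation that, when the splitting is applied to $P$ itself, its two coefficients are \emph{values} of $P$. Their nonnegativity is then part of the hypothesis.

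Section~\ref{sec:main} contains the proof, followed by the PSD criterion and the rank bound of \cite{QCX26} in matrix form. Section~\ref{sec:cyclic}, which is not needed for the proof, answers a question in \cite{QCX26} on cyclic symmetry. The separate rank results in \cite[Sections~5 and~6]{QCX26} involve no symmetry and are not treated here.

\section{Partially Symmetric Biquadratic Forms}\label{sec:main}

We follow the terminology of \cite{QCX26,XCQ25}.

\begin{Def}
A biquadratic form is \textbf{$x$-symmetric} if no permutation of $x_1,\dots,x_m$ changes it, and \textbf{$y$-symmetric} if no permutation of $y_1,\dots,y_n$ changes it. It is \textbf{partially symmetric} if it has at least one of these two properties.
\end{Def}

The only outside fact used in this section is the familiar consequence of completing squares: \emph{a nonnegative real quadratic form of rank $r$ is a sum of $r$ squares of linear forms.}

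\subsection{The Two-Point Identity for $x$-Symmetric Forms}

\begin{Thm}\label{thm:identity}
Let $m\ge2$. Every $x$-symmetric $m\times n$ biquadratic form $P$ satisfies \eqref{eq:main}.
\end{Thm}

\begin{proof}
Fix $\vy$. By symmetry, the quadratic form $P(\cdot,\vy)$ is a linear combination of $\sum_i x_i^2$ and $\sum_{i\ne k}x_ix_k$. Put $v(\vx)=\sum_i(x_i-\bar x)^2$. Since
\[
\sum_i x_i^2=m\bar x^2+v(\vx),\qquad \sum_{i\ne k}x_ix_k=m(m-1)\bar x^2-v(\vx),
\]
there are real numbers $\alpha,\beta$ such that $P(\vx,\vy)=\alpha\,\bar x^2+\beta\,v(\vx)$ for all $\vx$. Setting $\vx=\1$ gives $\alpha=P(\1,\vy)$, and setting $\vx=\ve_1-\ve_2$ gives $2\beta=P(\ve_1-\ve_2,\vy)$.
\end{proof}

\subsection{SOS Property of Partially Symmetric Forms}

\begin{Thm}[Qi, Cui and Xu \cite{QCX26}]\label{thm:sos}
For all $m,n\ge1$, a partially symmetric $m\times n$ biquadratic form $P$ that is PSD is also SOS.
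\end{Thm}

\begin{proof}
Exchanging $\vx$ and $\vy$ if necessary, assume that $P$ is $x$-symmetric. Let $m\ge2$. The quadratic forms $P(\1,\vy)$ and $\frac12P(\ve_1-\ve_2,\vy)$ are nonnegative, so they equal $\sum_p g_p(\vy)^2$ and $\sum_q h_q(\vy)^2$, respectively, for some linear forms $g_p$ and $h_q$. By \eqref{eq:main},
\[
P(\vx,\vy)=\sum_p\bigl(\bar x\,g_p(\vy)\bigr)^2+\sum_{i=1}^m\sum_q\bigl((x_i-\bar x)\,h_q(\vy)\bigr)^2,
\]
which is a sum of squares of bilinear forms. If $m=1$, then $P=x_1^2P(1,\vy)$ and only the first sum is needed.
\end{proof}

This completes the proof of the main theorem. No condition was placed on the diagonal coefficients; in particular, some of them may vanish.

\subsection{The PSD Criterion and the SOS Rank Bound}

For $m\ge2$, every $x$-symmetric form can be written as
\begin{equation}\label{eq:DA}
P(\vx,\vy)=\Bigl(\sum_i x_i^2\Bigr)\vy^\top D\vy+\Bigl(\sum_{i\ne k}x_ix_k\Bigr)\vy^\top A\vy
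\end{equation}
with symmetric $n\times n$ matrices $D$ and $A$.

\begin{Cor}\label{cor:rank}
Let $P$ be as in \eqref{eq:DA}, and put $Q=D-A$ and $R=D+(m-1)A$. Then $P$ is PSD if and only if $Q\succeq0$ and $R\succeq0$. In that case,
\begin{equation}\label{eq:rank}
\operatorname{SOS\text{-}rank}(P)\le\rank(R)+(m-1)\rank(Q).
\end{equation}
\end{Cor}

\begin{proof}
We have $P(\1,\vy)=m\,\vy^\top R\vy$ and $P(\ve_1-\ve_2,\vy)=2\,\vy^\top Q\vy$, so both conditions are necessary. They are sufficient because \eqref{eq:main} now reads
\[
P(\vx,\vy)=m\bar x^2\,(\vy^\top R\vy)+v(\vx)\,(\vy^\top Q\vy).
\]
The nonnegative quadratic form $v$ vanishes exactly on the line $\R\1$, so it is a sum of $m-1$ squares of linear forms. Write $\vy^\top R\vy$ and $\vy^\top Q\vy$ as sums of $\rank(R)$ and $\rank(Q)$ squares. Multiplying out gives \eqref{eq:rank}.
\end{proof}

\begin{remark}
Monic forms are those with $D=I+B$, where $B$ has zero diagonal. For them, Corollary~\ref{cor:rank} is the content of Theorems~2.3 and~2.7 of \cite{QCX26}. As in \cite[Section~3]{QCX26}, one computes a decomposition by factoring the $n\times n$ matrices $Q$ and $R$. Here no preliminary rescaling is required.
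\end{remark}

\section{Extension to Cyclically Symmetric Forms}\label{sec:cyclic}

Question~3 in \cite[Section~7]{QCX26} asks whether other symmetries, among them cyclic symmetry, also force PSD forms to be SOS. For cyclic symmetry in one set of variables the answer is yes, because $P$ can again be recovered from finitely many of its values with square weights.

\begin{Thm}\label{thm:cyclic}
Let $P$ be a PSD $m\times n$ biquadratic form such that $P(S\vx,\vy)=P(\vx,\vy)$ for all $\vx$ and $\vy$, where $S\vx=(x_2,\dots,x_m,x_1)^\top$. Then $P$ is SOS.
\end{Thm}

\begin{proof}
Write $P(\vx,\vy)=\vx^\top H(\vy)\vx$ with $H(\vy)$ real and symmetric. The hypothesis gives $S^\top H(\vy)S=H(\vy)$, so each $H(\vy)$ is circulant, that is, a polynomial in $S$. The matrices $H(\vy)$, $\vy\in\R^n$, therefore commute. Being real and symmetric, they have a common orthonormal eigenbasis $\vu_1,\dots,\vu_m\in\R^m$. The eigenvalue of $H(\vy)$ at $\vu_i$ is $\vu_i^\top H(\vy)\vu_i=P(\vu_i,\vy)$. Hence
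\[
P(\vx,\vy)=\sum_{i=1}^m(\vu_i^\top\vx)^2\,P(\vu_i,\vy).
\]
Each $P(\vu_i,\vy)$ is a nonnegative quadratic form in $\vy$, and thus a sum of squares of linear forms. So $P$ is SOS.
\end{proof}

\begin{remark}
This argument is a real counterpart of the classical fact that a positive map into a commutative $C^*$-algebra is completely positive \cite[Chapter~3]{Pa02}. It matters that the shift acts on $\vx$ alone. Choi's form \cite{Ch75} is invariant under the simultaneous cyclic shift of $\vx$ and $\vy$, and it is PSD but not SOS.
\end{remark}

\section{Concluding Remarks}

An $x$-symmetric biquadratic form is determined by its values at $\vx=\1$ and $\vx=\ve_1-\ve_2$. This observation and its cyclic variant gave:
\begin{itemize}
\item the SOS theorem of Qi, Cui and Xu in full generality (Theorem~\ref{thm:sos});
\item their PSD criterion and rank bound, with no monic hypothesis (Corollary~\ref{cor:rank});
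\item the SOS property under cyclic symmetry in one set of variables (Theorem~\ref{thm:cyclic}).
\end{itemize}

\noindent\textbf{An open problem.}
The identity does not determine the exact SOS rank. For example, \eqref{eq:rank} gives four squares for $(x_1^2+x_2^2)(y_1^2+y_2^2)$, whereas two suffice. An exact formula for all $x$-symmetric forms would have to cover $\bigl(\sum_i x_i^2\bigr)\bigl(\sum_j y_j^2\bigr)$, and so it would solve Hurwitz's problem on real composition formulas \cite{Sh00}.

\end{document}
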